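# The Limits of Pseudopolynomial Route Planning under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which cost functions allow an optimal route for a given start time to be found in pseudopolynomial time. We use the model of Nikolova, Brand and Karger on acyclic graphs. Travel times are independent Gamma variables of bounded width, and their means and variances are multiples of a common step given in unary. Among all nonnegative measurable costs of at most exponential growth, and assuming NP ⊄ P/poly, only two families can have a pseudopolynomial algorithm (up to null sets): polynomials of degree at most four, and quadratics plus one exponential. Both do have one when their parameters are efficiently computable. Every other cost, including the probability of lateness, is hard even when all routes have the same mean and variance. The hardness concerns exact or exponentially accurate optimization. For the cost $x^6$ we prove strong NP-completeness. For $x^2+e^x$ we show that the quadratic dependence of the known dynamic program on the numerical range is optimal under the Strong Exponential Time Hypothesis.

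**Keywords:** route planning under uncertainty, Gamma distribution, pseudopolynomial algorithms, strong NP-hardness, dichotomy.

## Introduction

In this paper we ask when small numbers make stochastic route planning easy. A driver who leaves at time $t$ on a path with random travel time $Y$ pays $C(t+Y)$, and wants the path of least expected cost. Nikolova, Brand and Karger (2006) showed that this is NP-hard with Gamma travel times for the costs $x^2$ and $x^2+e^x$. Their reduction uses exponentially large numbers, while road data have only a few significant digits. They therefore gave dynamic programs that are efficient when means and variances are small multiples of a common step.

They chose quadratic and quadratic+exponential costs as illustrations. It is natural to hope for similar algorithms for other preferences, such as a penalty per minute early or late, a flat penalty for missing the deadline, or separate exponential penalties for earliness and lateness. We show that, under a standard assumption, their illustrations nearly exhaust the possibilities. The only costs that can be added are the quartic polynomials.

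The reason is that small means and variances do not make the rest of a distribution coarse. A Gamma variable with mean $q$ and variance $s$ has third cumulant $2s^2/q$, and a short sum of such fractions can encode a long integer. The work lies in showing that every cost outside the two families is sensitive to information of this kind, and that the information can be supplied without disturbing anything else on which the cost depends.

### Related Work

Linear and exponential costs reduce to ordinary shortest paths (Loui 1983), (Eiger, Mirchandani & Soroush 1985). Engelson and Fosgerau (2011) study scheduling preferences for which the cost is additive once the departure time is optimized. These results concern additivity, which the pseudopolynomial algorithms do not need.

The closest work is (Nikolova, Brand & Karger 2006). We use its model, its dynamic program, and the chain graph from its Subset Sum reduction. Its other hardness proof, from longest path, needs graphs with cycles and a restriction to simple paths. It also outlines an extension of the algorithms to polynomials of higher degree, for families such as normal distributions or Gamma distributions of one common width. Our results show that some restriction of this kind is necessary.

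For the probability of lateness, normal travel times admit a quasi-polynomial algorithm in the risk-averse case (Nikolova *et al.* 2006). Gamma travel times were proposed for this objective in (Fan, Kalaba & Moore 2005). Niknami and Samaranayake (2016) give a method that is exponential in the worst case, and ask which networks and distributions guarantee pseudopolynomial time. Parmentier and Meunier (2014) prove NP-hardness with a risk measure that depends on the instance. Li and Deshpande (2011) give additive approximation schemes for classes of bounded utilities. We know of no earlier classification of the fixed costs that admit pseudopolynomial algorithms.

The use of prime denominators to obtain strong NP-hardness appears in (Wojtczak 2018), and our first theorem adapts that idea. An arbitrary cost needs a different method, because it may depend on all cumulants at once. There we combine a pigeonhole argument in the style of Thue and Pisot (see Salem 1963) with lattice transference (Banaszczyk 1993).

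### Our results

Call a cost *admissible* if it is nonnegative, measurable and of at most exponential growth. Call it *tame* if it agrees almost everywhere with a polynomial of degree at most four, or with a function $c_0+c_1x+c_2x^2+\lambda e^{kx}$. All our results concern Gamma travel times and a given start time.

We first show that routing under the cost $x^6$ is strongly NP-complete (Theorem 1). Our main result is that no admissible cost which is not tame has a pseudopolynomial algorithm, unless NP ⊆ P/poly (Theorem 2). That inclusion would collapse the polynomial hierarchy (Karp & Lipton 1980). The theorem requires no convexity, continuity or computability of the cost. It covers, for example,

$$\mathbf 1_{x>0},\qquad |x|,\qquad e^x+e^{-x},\qquad x^4+e^x .$$

Tame costs with efficiently computable parameters do have pseudopolynomial algorithms (Theorem 3), so the classification is exact. Finally, under the Strong Exponential Time Hypothesis (SETH), the exponent of the known algorithm for $x^2+e^x$ cannot be lowered (Theorem 4).

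## Problem Statement & Preliminaries

Fix an admissible cost, so that $0\le C(x)=O(e^{\gamma_0|x|})$ uniformly on $\mathbb R$ for some $\gamma_0\ge 0$. Fix any rational $\beta>0$ with $\gamma_0\beta<1/2$. We consider Gamma distributions of width (variance divided by mean) at most $\beta$, which keeps expected costs finite.

An instance consists of a directed acyclic graph with $m$ edges, a source $S$, a destination $T$, a rational start time $t$, and a positive integer $N$. Each edge has a *type* $(q,s)$, a pair of positive integers with $s/q\le\beta$. Its travel time is Gamma distributed with mean $q/N$ and variance $s/N$, independently of the other edges. We seek an $ST$-path $P$ minimizing

$$EC_P(t)=E[C(t+Y_P)],$$

where $Y_P$ is its total travel time. Let $U$ be the largest value of $\sum q$ or $\sum s$ along a path. This is the quantity $M/\epsilon$ of (Nikolova, Brand & Karger 2006).

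Expected costs may be irrational, so we only ask for a path within $2^{-j}$ of the optimum, where $j$ is part of the input. An algorithm is *pseudopolynomial* if it runs in polynomial time when all numbers, including $N$ and $j$, are written in unary. Our lower bounds apply in particular to algorithms that return an exactly optimal path.

A *chain graph* is a path followed by a sequence of pairs of parallel paths. Our reductions are from Subset Sum: given nonnegative integers $w_0,\dots,w_n$, decide whether some $J\subseteq\{1,\dots,n\}$ has

$$\Delta_J:=\sum_{i\in J}w_i-w_0=0.$$

By padding with zeros, this remains NP-complete when all $w_i<2^n$. We assume this bound in Theorems 1 and 2.

### The Cost of a Path as an Integral

A *profile* is a finitely supported real function $\nu$ on $(0,\beta]$. The profile of a path assigns to each $b$ the total mean of its edges of width $b$. Put

$$\psi_b(z)=-\frac{\log(1-bz)}{b}=\int_0^1\frac{z\,d\theta}{1-\theta bz},\qquad K_\nu(z)=\sum_b\nu_b\,\psi_b(z).\tag{1}$$

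A path with profile $\nu$ has moment-generating function $e^{K_\nu}$, mean $\sum\nu_b$ and variance $\sum b\nu_b$. A profile $\rho$ is *balanced* if $\sum\rho_b=\sum b\rho_b=0$.

Let $\gamma=1/(2\beta)>\gamma_0$, and let $\Gamma$ be the union of the lines $\operatorname{Re}z=\pm\gamma$. For $z\in\Gamma$ and $0\le b\le\beta$, the denominator in the integral (1) has real part at least $1/2$. Hence

$$|\partial_b^j\psi_b(z)|\le j!\,(2|z|)^{j+1},\qquad \operatorname{Re}\psi_b(z)\le\psi_b(\operatorname{Re}z)\le2\gamma.\tag{2}$$

Define $\hat c(z)=\frac1{2\pi}\int C(x)e^{-zx}dx$, integrating over $x>0$ when $\operatorname{Re}z=\gamma$ and over $x<0$ when $\operatorname{Re}z=-\gamma$. This function is bounded on $\Gamma$. Write

$$\langle\Phi\rangle=\int_\Gamma\Phi(z)\,\hat c(z)\,|dz|.$$

All our integrands satisfy $\Phi(\bar z)=\overline{\Phi(z)}$, so these numbers are real. If $E[e^{zX}]$ is finite and integrable on $\Gamma$, then

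$$E[C(X)]=\big\langle E[e^{zX}]\big\rangle.\tag{3}$$

Indeed, by Fourier inversion $X$ has density $\frac1{2\pi}\int e^{-zx}E[e^{zX}]\,|dz|$, with the integral over either line. Use the right line for $x>0$ and the left line for $x<0$, and apply Fubini's theorem.

## Routing with Small Means and Variances

In this section we prove the hardness results. We begin with one cost for which the mechanism can be written out explicitly.

### Complexity of a Sixth-Degree Cost

**Theorem 1.** *Let $C(x)=x^6$ and $\beta=6$. Deciding whether some path has expected cost at most a given rational is NP-complete, even on chain graphs whose means, variances and start time are polynomially bounded integers.*

**Proof:** Take $N=1$. An edge of type $(q,s)$ has cumulants $\kappa_j=(j-1)!\,s^{j-1}q^{2-j}$, and cumulants add along paths. The expected cost is a polynomial in $t,\kappa_1,\dots,\kappa_6$, so the problem is in NP. With $\tau=t+\kappa_1$, the terms involving $\kappa_3$ are $10\kappa_3^2+20\tau^3\kappa_3+60\tau\kappa_2\kappa_3$. Thus when $\tau=-1$,

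$$EC_P(t)=10(\kappa_3-3\kappa_2-1)^2+\text{a polynomial in }\kappa_2,\kappa_4,\kappa_5,\kappa_6.\tag{4}$$

Since a Vandermonde matrix is invertible, there are integers $a_1,\dots,a_6$ with $\sum_s a_ss^i=0$ for $i=0,1,3,4,5$ and $c:=\sum_s a_ss^2>0$. Let the path $B_p$ contain $\max(a_s,0)$ edges of type $(p,s)$ for each $s$, and let $A_p$ contain $\max(-a_s,0)$ such edges. Their first six cumulants agree, except that $\kappa_3(B_p)-\kappa_3(A_p)=2c/p$.

Let $\Pi\ge2^n$ be the product of the first $n$ primes. By the Chinese remainder theorem, for any integer $|w|<2^n$ we can efficiently find integers $r_p$ with

$$w/\Pi=r_1+\sum_{p\mid\Pi}r_p/p,\qquad 0\le r_p<p,\quad |r_1|\le n+1,$$

where the sum is over primes. Concatenate $r_p$ copies of each $A_p$, including $p=1$, to form $A(w)$, and form $B(w)$ likewise. If $r_1<0$, use $|r_1|$ copies and exchange $A_1$ with $B_1$. Among the first six cumulants, $B(w)$ and $A(w)$ differ only in $\kappa_3$, by $2cw/\Pi$.

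We next pad the reference path $A(-w_0)A(w_1)\cdots A(w_n)$ so that $\kappa_3-3\kappa_2=1$. For each of its edges of type $(p,s)$, add $p-1$ more copies. Now $\kappa_3-3\kappa_2$ is a polynomially bounded integer. Edges of types $(1,1)$ and $(1,2)$ change it by $-1$ and $+2$, so polynomially many of them bring it to $1$.

The graph consists of the padding, then $B(-w_0)$, then a choice between $A(w_i)$ and $B(w_i)$ for each $i$. All paths have the same $\kappa_1$, and we set $t=-1-\kappa_1$. By (4), the path choosing $B(w_i)$ exactly for $i\in J$ has cost $10(2c\Delta_J/\Pi)^2$ plus an efficiently computable constant. Use that constant as the threshold. □

For a general cost we need two ingredients. One is a balanced direction in which the expected cost has a strict local minimum, to replace $\kappa_3$. The other is a way of taking exponentially fine steps in that direction with small edges, to replace partial fractions.

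### Finding a Direction with a Strict Minimum

Let $Z$ be a standard normal variable, and put

$$u(t)=E[C(t+Z)]=\langle e^{tz+z^2/2}\rangle.$$

This function is entire, and nonnegative on $\mathbb R$. Write $D$ for differentiation. The next lemma is where the two tame families come from.

**Lemma 1.** *If $C$ is admissible and not tame, there are reals $r,r'$ and a real polynomial $p$ such that*

$$p(D)u'''(r)=0,\qquad p(D)^2u^{(6)}(r')>0.$$

**Proof:** First, $u$ is not tame. Gaussian smoothing maps the polynomials of degree at most four onto themselves, and does the same for the span of $1,x,x^2,e^{kx}$. It is also injective on exponentially bounded functions, up to null sets. Indeed, if $w$ smooths to zero, then $\int w(x)e^{-x^2/2}e^{tx}dx$ vanishes for real $t$, hence for imaginary $t$, so $w=0$ almost everywhere.

We will twice use a consequence of Taylor's formula and $u\ge0$:

(∗) No derivative of $u$ of even order tends to $-\infty$ at either end of the line.

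Put $g=u'''$ and $h=u^{(6)}$. If $h\le0$ everywhere, then $u^{(4)}$ is concave. By (∗) it is then constant, so $u$ is tame. Hence $h$ is positive somewhere. If $g$ has a real zero, we take $p=1$ and are done.

Otherwise $g'/g$ is defined everywhere. It is not constant, since $g=ae^{cx}$ would make $u$ tame. So it takes two values $c_1<c_2$, and each $(D-c_i)g$ has a zero. If the lemma fails, then $(D-c_i)^2h\le0$ everywhere. This says that both functions $h_i=e^{-c_ix}h$ are concave on $\mathbb R$. In particular, $\{h>0\}$ is a nonempty interval. There are three cases.

1. The interval is unbounded to the right. Then $h_2$ is nondecreasing and eventually positive, so $h_1=e^{(c_2-c_1)x}h_2$ grows exponentially. This is impossible for a concave function.
2. It is unbounded to the left. The symmetric argument applies.
3. It is bounded. Then $h_1\to-\infty$ at both ends. Hence $h=e^{c_1x}h_1\to-\infty$ at an end where $c_1x\ge0$, contradicting (∗). □

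We now transfer this from normal to Gamma distributions.

**Lemma 2.** *If $C$ is admissible and not tame, there are a rational $t$, a nonnegative profile $\nu$ on rational widths, and a balanced profile $\rho$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\nu$, such that*

$$\langle e^{tz+K_\nu}K_\rho\rangle=0,\qquad\langle e^{tz+K_\nu}K_\rho^2\rangle>0.$$

*Moreover, $\nu_{b_1}\ge9b_1$ for some width $b_1\notin\operatorname{supp}\rho$.*

**Proof:** Call a triple $(W,L,M)$ of functions on $\Gamma$ a *witness* if

$$\langle WL\rangle=0,\qquad\langle WL^2\rangle>0,\qquad\langle WM\rangle\ne0.$$

Witnesses are stable under approximation. Suppose $(W_i,L_i,M_i)$ converges pointwise to a witness, and the functions $|W_i|(1+|L_i|+|M_i|)^2$ have a common integrable bound. By dominated convergence, $\theta_i=-\langle W_iL_i\rangle/\langle W_iM_i\rangle$ tends to zero, and $(W_i,L_i+\theta_iM_i,M_i)$ is a witness for large $i$.

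Lemma 1 supplies a first witness. Put $t=2r-r'$ and

$$W=e^{tz+z^2/2},\qquad L=z^3p(z)e^{(r'-r)z},\qquad M=z^j,$$

where $j\ge3$ is chosen with $u^{(j)}(t)\ne0$. Such a $j$ exists because $u$ is entire and is not a polynomial of degree at most two. We apply stability four times.

*Step 1.* Approximate $t$ by rationals and $e^{(r'-r)z}$ by its Taylor polynomials. These are bounded by $e^{|r'-r||z|}$, so the Gaussian decay of $W$ gives domination. Now $t$ is rational and $L,M$ are real polynomials divisible by $z^3$. Let $d$ bound their degrees.

*Step 2.* For integers $n\ge1/\beta$, approximate $W$ by

$$W_n=e^{(t-n)z}(1-z/n)^{-n^2}.$$

For $z=\pm\gamma+i\omega$ we have

$$|W_n(z)|\le W_n(\pm\gamma)\,\big(1+\omega^2/(4n^2)\big)^{-n^2/2}.$$

The first factor is bounded and the second decreases with $n$. This gives domination once $n^2>2d+1$. Fix such an $n\ge3$, large enough for stability, and rename $t-n$ as $t$. Now $W=e^{tz+K_\nu}$, where $\nu$ has mass $n\ge 9b_1$ at $b_1=1/n$.

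*Step 3.* For $j\ge2$, take the divided difference of $b\mapsto\psi_b(z)$ at the nodes $\alpha,2\alpha,\dots,(j+1)\alpha$. It equals $K_\rho$ for a balanced $\rho$, because divided differences of order at least two annihilate affine functions. By (2) it is bounded by $(2|z|)^{j+1}$, and by (1) it tends to $z^{j+1}/(j+1)$ as $\alpha\to0$. Approximate each monomial of $L$ and $M$ in this way. Fix a rational $\alpha$ small enough for stability and such that all nodes lie below $b_1$. Now $L=K_\rho$, with $\rho$ balanced and supported on the nodes.

*Step 4.* Add mass $\alpha'>0$ to $\nu$ at every node. This multiplies $W$ by a factor that is bounded, by (2), and tends to $1$ as $\alpha'\to0$. A last application of stability gives the lemma. □

### Rounding to Small Edges

Fix an interval $I=[b_0,\beta]$ with $0<b_0<\beta$ rational. Let $T_j$ be the Chebyshev polynomials rescaled to $I$, so that $|T_j|\le1$ there. For a finite set $V$ of types $v=(q_v,s_v)$, put

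$$\mathcal B_V=\Big\{x\in\mathbb R^V:\ \sum_vx_vq_v=\sum_vx_vs_v=0\Big\}.$$

A vector in $\mathcal B_V$ adds and removes fractional numbers of edges without changing the mean or variance. The next lemma says that whole edges can imitate it with exponentially small error.

**Lemma 3.** *Fix $I$ and a finite set of rationals in $I$. For every large $\ell$ there are a set $V$ of types with widths in $I$, including all the given rationals as widths, and a positive integer $R$, with the following properties. The numbers $|V|$, $R$, $q_v$ and $s_v$ are at most $\ell^{O(1)}$. For every $x\in\mathcal B_V$ there is an integer vector $y\in\mathcal B_V$ with*

$$\max_v|y_v-x_v|\le R,\qquad\Big|\sum_v(y_v-x_v)\,q_v\,T_j(s_v/q_v)\Big|\le2^{-\ell}\quad(0\le j<\ell).$$

The proof is in the Appendix. It shows that $y$ exists, but does not find it efficiently. We therefore arrange the reduction so that it needs only $n+1$ such vectors, all independent of the Subset Sum instance.

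### Complexity of General Costs

**Theorem 2.** *Let $C$ be admissible and not tame. If routing under $C$ has a pseudopolynomial algorithm, then NP ⊆ P/poly. This holds even on chain graphs with one fixed start time, in which all $ST$-paths have the same mean and the same variance, both bounded by a constant.*

**Proof:** Take $t,\nu,\rho,b_1$ from Lemma 2 and choose $I\supseteq\operatorname{supp}\nu$. Constants below may depend on these objects and on $C$, but not on $n$, which we assume is large.

*Continuity of the cost.* Let $\mathcal N$ be the convex set of nonnegative profiles with total mass at most $\|\nu\|_1+1$ and mass at least $9b_1$ at $b_1$. For $\pi\in\mathcal N$, put $W_\pi=e^{tz+K_\pi}$ and $F(\pi)=\langle W_\pi\rangle$. Separating the factor $(1-b_1z)^{-9}$ and using (2) gives $|W_\pi|=O(|z|^{-9})$ uniformly. By (3), a path with profile $\pi$ has expected cost $F(\pi)$.

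Suppose $\pi,\pi'\in\mathcal N$ and $|K_{\pi-\pi'}(z)|\le\varepsilon|z|$ on $\Gamma$. Integrating along the segment from $\pi$ to $\pi'$ gives

$$\big\langle(W_\pi-W_{\pi'})K_\rho^i\big\rangle=O(\varepsilon),\qquad i=0,1,2.\tag{5}$$

For $z\in\Gamma$ and complex $b$ in the disc $\operatorname{Re}(1/b)>\gamma$, we have

$$|1-\theta bz|\ge|b|\,(\operatorname{Re}(1/b)-\gamma).$$

This disc contains $I$. Hence $b\mapsto\psi_b(z)$ is analytic and $O(|z|)$ on a fixed neighborhood of $I$. By Bernstein's estimate (Trefethen 2013, Theorem 8.1), its $j$th Chebyshev coefficient is $O(\vartheta^j|z|)$ for a fixed $\vartheta\in[1/2,1)$. So for any profile $\delta$ supported in $I$,

$$\|\delta\|_1\le1\ \text{ and }\ \Big|\sum_b\delta_bT_j(b)\Big|\le2^{-\ell}\ \ (j<\ell)\quad\Longrightarrow\quad|K_\delta(z)|=O(\vartheta^\ell|z|).\tag{6}$$

Put $f(x)=F(\nu+x\rho)$. Differentiating under the integral and using Lemma 2 gives $f'(0)=0<f''(0)$. Fix $a,c>0$ such that $\nu+x\rho\ge0$ and $f''(x)\ge4c$ for $|x|\le2a$.

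*The advice.* Choose $\ell=O(n)$ with $\vartheta^\ell\le2^{-5n}$. Take $V$ and $R$ from Lemma 3, applied to the widths in $\operatorname{supp}\nu$. Let $\mathbf r\in\mathbb Z^V$ have every coordinate equal to $nR+1$. It will serve as a reserve of edges that rounding may remove. Set

$$N=n(n+3)(nR+1)\sum_vq_v.$$

For $y\in\mathbb R^V$, let $[y]$ be the profile to which each $v$ contributes mass $y_vq_v/N$ at width $s_v/q_v$. If $y$ is a nonnegative integer vector, $[y]$ is the profile of a path with $y_v$ edges of each type $v$.

Choose one type for each width in $\operatorname{supp}\nu$. Let $\tilde\nu,\tilde\rho$ be the vectors supported on these types with $[\tilde\nu]=\nu$ and $[\tilde\rho]=\rho$. Their entries are $O(N)$, and $\tilde\rho\in\mathcal B_V$. Define

$$\nu'=\big[\lceil\tilde\nu\rceil+(n+2)\mathbf r\big],\qquad f_n(x)=F(\nu'+x\rho).$$

Then $\nu'\ge\nu$ and $\|\nu'-\nu\|_1\le1/n$. By (2) and (5), $f_n$ converges to $f$ uniformly on $[-2a,2a]$, together with its first two derivatives. Thus $f_n''\ge2c$ there, and $f_n'$ vanishes at some $x^*\in(-a,a)$. Put $\eta=4^{-n}$. Since $|\Delta_J|\le n2^n$, we have $|x^*+\eta\Delta_J|\le 2a$ and

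$$f_n(x^*+\eta\Delta_J)\ge f_n(x^*)+c\,2^{-4n}\Delta_J^2.\tag{7}$$

Use Lemma 3 to round $x^*\tilde\rho$ to $y^*$, and to round $2^j\eta\tilde\rho$ to $y^{(j)}$ for $0\le j<n$. The advice consists of $N$, $V$, $R$, $\lceil\tilde\nu\rceil$, $y^*$ and the vectors $y^{(j)}$. It depends only on $n$, and has polynomial length even in unary.

*The graph.* For $0\le w<2^n$, let $y(w)$ be the sum of the $y^{(j)}$ over the positions $j$ of the ones in the binary expansion of $w$. Each coordinate of $y(w)$ is within $nR$ of that of $w\eta\tilde\rho$, and the latter is exponentially small.

The chain graph starts with a path whose edge multiplicities are

$$\lceil\tilde\nu\rceil+2\mathbf r+y^*-y(w_0).$$

For each $i$ it then offers two parallel paths, with multiplicities $\mathbf r$ and $\mathbf r+y(w_i)$. All these multiplicities are polynomially bounded. They are positive, because $\tilde\nu+x^*\tilde\rho\ge0$ and the reserves cover the remaining terms. Since $y^*$ and every $y(w)$ lie in $\mathcal B_V$, every $ST$-path has the mean and variance of $\nu'$.

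*Correctness.* The path that takes the second branch exactly for $i\in J$ has profile

$$\pi_J=\nu'+(x^*+\eta\Delta_J)\rho+\delta_J,$$

where $\delta_J$ is the profile of a sum of at most $n^2+n+1$ rounding errors. The reserve $(n+2)\mathbf r$ exceeds this sum in absolute value in every coordinate. Therefore $\pi_J\ge\nu+(x^*+\eta\Delta_J)\rho$. As $\pi_J$ also has the same total mass as $\nu'$, it lies in $\mathcal N$.

By Lemma 3 and the choice of $N$, the profile $\delta_J$ satisfies the hypotheses of (6). So (5) gives

$$F(\pi_J)=f_n(x^*+\eta\Delta_J)+O(2^{-5n}).$$

If the Subset Sum instance has a solution, then by (7) every path within $2^{-5n}$ of the optimum has $\Delta_J=0$. We can therefore run the routing algorithm and check the subset it returns. This decides Subset Sum in polynomial time with polynomial advice. □

**Corollary 1.** *Let $C$ be the lateness indicator $\mathbf 1_{x>0}$, or $\alpha_1\max(-x,0)+\alpha_2\max(x,0)$ with $\alpha_1,\alpha_2\ge0$ not both zero. Allow Gamma distributions of any width. Unless NP ⊆ P/poly, no polynomial algorithm finds an optimal path on chain graphs with polynomially bounded integer means and variances.*

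**Proof:** These costs are admissible and not tame. Multiply all times in the instances of Theorem 2 by $N$. An edge of type $(q,s)$ now has mean $q$ and variance $Ns$. The costs are positively homogeneous, so the optimal paths do not change. □

**Remark 1.** *The number of different widths in the reduction has to grow. With $d$ widths, paths have at most $(U+1)^d$ profiles, and dynamic programming lists one path for each of them.*

## Algorithms for the Remaining Costs

We now show that the exceptions in Theorem 2 are real, and then ask whether the known algorithm can be made faster.

### Quartic and Quadratic+Exponential Costs

The first part of the next theorem is the algorithm of (Nikolova, Brand & Karger 2006). The second is a small extension of it.

**Theorem 3.** *An optimal path can be found with $O(U^2m)$ real operations under a quadratic+exponential cost, and with $O(U^3m)$ under a polynomial cost of degree at most four. If the parameters of the cost are polynomial-time computable reals, these algorithms are pseudopolynomial.*

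**Proof:** For any real edge weights, one pass in topological order finds a lightest path for every endpoint, mean $\mu$ and variance $\sigma^2$. This takes $O(U^2m)$ operations.

Under a quadratic+exponential cost, the expectation of the quadratic part depends only on $\mu$ and $\sigma^2$. The remainder is $\lambda\exp(kt+K_\nu(k))$, where $\nu$ is the profile of the path. This is monotone in the additive weight $K_\nu(k)$, so one table suffices.

Under a polynomial of degree at most four, put $\tau=t+\mu$. The expected cost is

$$C(\tau)+\frac{C''(\tau)}2\sigma^2+\frac{C^{(4)}}8\sigma^4+\Big[\frac{C'''(\tau)}6\kappa_3+\frac{C^{(4)}}{24}\kappa_4\Big].$$

For each of the $U$ possible values of $\mu$, the bracket is an additive weight. Build one table for each value and read off its entries of mean $\mu$.

In both cases all quantities are at most exponential in a polynomial of the unary input length. Polynomially many bits of precision therefore give the required accuracy. □

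### Optimality of the Two-Dimensional Table

Abboud *et al.* (2019) proved the following. Under SETH, for every $\varepsilon>0$ there is an $\varepsilon'>0$ such that Subset Sum with $n$ items and target $w_0$ cannot be solved in time $O(w_0^{1-\varepsilon}2^{\varepsilon'n})$. Combined with the reduction of (Nikolova, Brand & Karger 2006), this excludes time $U^{1-\delta}m^{O(1)}$ for the quadratic cost. We show that with an exponential term, both dimensions of the table are needed.

**Theorem 4.** *Let $C(x)=x^2+e^x$ and $\beta=1/4$, and write numbers in binary. Under SETH, there is no $\delta>0$ for which an optimal path can be found in time $U^{2-\delta}m^{O(1)}$. This holds even on chain graphs with $t=-1$ and $N=\Theta(U)$, and even if an additive error of $1/(20N^2)$ is allowed.*

**Proof:** We store the low digits of each item in the mean and the high digits in the variance. Discard items larger than $w_0$, put $b=\lceil\sqrt{w_0}\rceil$, and write $w_i=x_i+by_i$ with $0\le x_i<b$. A subset is a solution exactly when its pairs $(x_i,y_i)$ sum to

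$$(x^*,y^*)=(x_0+jb,\ y_0-j)$$

for some carry $0\le j<n$. We build one instance for each $j$. Let $H$ be the least power of two above $c_1n^3b$, for a large constant $c_1$.

Give an edge of type $(q,s)$ the weight $q\psi(s/q)$, where $\psi(x)=-\log(1-x)/x$. A path of total weight $\omega$ has $E[e^{Y_P}]=e^{\omega/N}$. For $h=1,2,4,\dots,H$, define two paths of four edges each, all with $q=32H$:

- In $A_h$, the values of $s-4H$ are $0,2h,2h,2h$.
- In $B_h$, they are $h,h,h,3h$.

These paths have equal means and variances. Their weights differ by a third difference,

$$D_h=\frac{h^3\psi'''(\xi_h)}{(32H)^2}\qquad\text{for some }\xi_h\in[1/8,1/4].$$

Since $\psi'''$ is positive and continuous there, $D_h=\Theta(h^3/H^2)$. In particular, $D_{2h}\le R_0D_h$ for an integer constant $R_0$. By greedy expansion, every real of absolute value at most $D_H$ is within $D_1$ of a sum $\sum_hd_hD_h$ with integers $|d_h|\le R_0$.

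Consider the path with $R_0-d_h$ copies of $A_h$ and $R_0+d_h$ copies of $B_h$ for each $h$, and one further edge of type $(32H+x,4H+y)$. Let $(\bar q,\bar s,\bar\omega)$ be its totals of $q$, $s$ and weight when $x$, $y$ and all $d_h$ are zero. Changing $x,y$ from zero changes the weight by $O(|x|+|y|)$, and we can compensate through the $d_h$. So for integers $x,y$ and real $\tau$, all of absolute value at most a small constant times $H$, we obtain a path $P(x,y,\tau)$ with totals

$$\big(\bar q+x,\ \bar s+y,\ \bar\omega+\tau+O(H^{-2})\big).$$

It has $O(\log H)$ edges, all of width at most $1/4$, and can be computed with $O(\log H)$-bit arithmetic.

Set $N=(n+1)\bar q$, $t=-1$ and $\chi=e^{\bar\omega/\bar q-1}\in[1,2]$. The graph starts with $P(-x^*,-y^*,y^*/\chi)$. For each $i$ it then offers $P(0,0,0)$ and $P(x_i,y_i,-y_i/\chi)$. Suppose the chosen pairs sum to $(x^*+X,y^*+Y)$, and put $\theta=Y/(\chi N)\in[-1,1]$. The expected cost is

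$$\Big(\frac{\bar s}{\bar q}+\chi\Big)+\frac{X^2}{N^2}+\chi\,(e^{-\theta}-1+\theta)+O\Big(\frac n{H^2N}\Big).$$

On $[-1,1]$ we have $e^{-\theta}-1+\theta\ge\theta^2/3$. So the two middle terms vanish when $X=Y=0$, and otherwise total at least $1/(6N^2)$. Since $N=O(nH\log H)$, the last term is at most $1/(24N^2)$ in absolute value when $c_1$ is large. Hence a path within $1/(20N^2)$ of the optimum gives a solution with carry $j$ whenever one exists.

Finally, $U=\Theta(N)=O(n^4\sqrt{w_0}\log(nw_0))$ and $m=O(n\log(nw_0))$. Taking $\delta\le1$ without loss of generality, the assumed algorithm would solve Subset Sum in time $w_0^{1-\delta/3}n^{O(1)}$, contradicting SETH. □

## Discussion

We have classified the admissible costs for which routing with a given start time and Gamma travel times is pseudopolynomial, assuming NP ⊄ P/poly. The quadratic+exponential family lies on the boundary. Adding a second exponential with a different rate, or a quartic term, destroys tractability. Under SETH, the algorithm for this family also has the best possible exponent.

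The gaps in Theorems 1 and 2 are exponentially small, so they do not exclude approximation schemes. Theorem 2 relies on advice, and we do not know whether it holds for all efficiently computable costs under P ≠ NP alone. The main obstacle is an efficient version of Lemma 3. We also leave open the best exponent of $U$ for quartic costs.

## Appendix

We prove Lemma 3. By lattice duality, an obstruction to rounding is a polynomial $f$ for which $qf(s/q)$ is nearly an integer for every available type. We first show that all such obstructions of moderate size are trivial.

Put $H=\ell^3$ and $B=4H^4$. Choose a positive integer $q_0=O(H)$ with $q_0|I|\ge2H$ that is a common denominator of the endpoints of $I$ and the given rationals. Let

$$V=\{(q_0d,s):\ 1\le d\le H^4,\ \ s\in\mathbb Z\cap q_0dI\}.$$

**Lemma 4.** *Let $\ell$ be large. Let $f$ be a real polynomial of degree less than $\ell$ that is within $4^\ell$ of an affine function on $I$. Suppose $G:V\to\mathbb Z$ satisfies $|G(q,s)-qf(s/q)|\le1/B$ throughout $V$. Then $G$ is a linear function of $(q,s)$.*

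**Proof:** Write $G_d(s)=G(q_0d,s)$. Each $G_d$ is defined on more than $2H$ consecutive integers. For $de\le H^4$ we have

$$G_{de}(es)=e\,G_d(s),\tag{8}$$

because the two sides are integers differing by at most $(1+e)/B<1$.

*A recurrence.* As $A$ ranges over the $2^H$ subsets of $\{0,\dots,H-1\}$, the vector $(\sum_{a\in A}a^j)_{0\le j<\ell}$ takes at most $(H^\ell+1)^\ell<2^H$ values. Subtracting two subsets with the same vector gives a nonzero polynomial $Q=\sum Q_iX^i$ of degree less than $H$, with coefficients in $\{-1,0,1\}$, that is divisible by $(X-1)^\ell$. This construction is classical; see (Borwein, Erdélyi & Kós 1999). Dividing by a power of $X$, we may assume $Q(0)\ne0$.

The corresponding difference operator annihilates polynomials of degree less than $\ell$. So wherever it is defined, the integer $\sum_iQ_iG_d(s+i)$ has absolute value at most $H/B<1$, and is therefore zero. It follows that

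$$G_d(s)=\sum_\zeta p_{d,\zeta}(s)\,\zeta^s,$$

where the bases $\zeta$ are distinct roots of $Q$, the $p_{d,\zeta}$ are nonzero polynomials, and $\sum_\zeta(1+\deg p_{d,\zeta})<H$. Two exponential polynomials that obey this degree bound and agree at $2H$ consecutive integers are identical.

*The only base is 1.* Let $d\le H^2$, and let $\zeta$ be a base of $G_d$. By (8) and the uniqueness just noted, for every $e\le H^2$ there is a root $\xi$ of $Q$ with $\xi^e=\zeta$. Some $\xi$ serves two different values of $e$, so $\zeta$ is a root of unity.

Suppose a prime $p$ divides the order of $\zeta$. The degree of $\zeta$ over $\mathbb Q$ is at least $p-1$ and less than $H$, so $p\le H$. Choose a power $e$ of $p$ with $H\le e\le H^2$. Any $\xi$ with $\xi^e=\zeta$ has order divisible by $pe$. Its degree is therefore at least $\varphi(pe)\ge e\ge H$, where $\varphi$ is Euler's function, so it is not a root of $Q$. This contradiction shows that $\zeta=1$.

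Thus for $d\le H^2$ we can write $G_d(s)=q_0d\,g_d(s/(q_0d))$, with $g_d$ a polynomial of degree less than $H$. By (8), $g_d$ and $g_1$ agree at more than $H$ points. So all these $g_d$ equal one polynomial $g$.

*The polynomial is affine.* Suppose $g$ has degree $j\ge2$ and leading coefficient $c$. For $d\le H^2$, the $j$th difference of $G_d$ is the integer $j!\,c/(q_0d)^{j-1}$. So the $j$th difference of $G_1$ is a nonzero multiple of $\operatorname{lcm}(1,\dots,H^2)$, which is at least $2^{H^2}$ for large $H$ (Nair 1982).

On the other hand, $G_1$ is within $q_04^\ell+1$ of an affine function. The same difference therefore has absolute value at most $2^H(q_04^\ell+1)$, a contradiction. Hence $g(b)=c_0+c_1b$. Since $G_1$ takes integer values, $c_1$ and $c_0q_0$ are integers.

*The remaining types.* The polynomial $f-g$ has degree less than $\ell$, and its absolute value is at most $1/(q_0B)$ at the multiples of $1/q_0$ in $I$. Write $\|\cdot\|$ for the maximum norm on $I$. Markov's inequality gives $\|(f-g)'\|\le2\ell^2\|f-g\|/|I|$. Every point of $I$ is within $1/(2q_0)$ of one of these multiples, so

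$$\|f-g\|\le\frac1{q_0B}+\frac{\ell^2}{q_0|I|}\,\|f-g\|.$$

As $q_0|I|\ge2\ell^2$, we get $\|f-g\|\le2/(q_0B)$. For every $(q,s)\in V$, the integers $G(q,s)$ and $c_0q+c_1s$ now differ by at most $(1+2H^4)/B<1$. Hence they are equal. □

**Proof of Lemma 3:** We use the following consequence of the transference theorem of Banaszczyk (1993). Let $\Lambda$ be a full-rank lattice in a Euclidean space of dimension $d$. If every nonzero linear functional that is integral on $\Lambda$ has norm at least $1$, then every point of the space is within distance $d$ of $\Lambda$.

The space $\mathcal B_V$ is defined by integer equations, so $\Lambda=\mathbb Z^V\cap\mathcal B_V$ has full rank in it. Give $\mathcal B_V$ the Euclidean norm

$$\|x\|^2=\sum_v\Big(\frac{x_v}B\Big)^2+\sum_{j<\ell}\Big(3^\ell\sum_vx_vq_vT_j(s_v/q_v)\Big)^2.$$

Consider a functional of norm at most $1$ that is integral on $\Lambda$. By the definition of the norm, it has the form

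$$x\mapsto\sum_vx_v\Big(\frac{\alpha_v}B+3^\ell q_v\sum_{j<\ell}\alpha'_jT_j(s_v/q_v)\Big),\qquad|\alpha_v|,|\alpha'_j|\le1.$$

Since $\mathbb Z^V/\Lambda$ is torsion-free, the functional also has the form $x\mapsto\sum_vx_vG(v)$ with $G$ integer-valued. The two expressions agree on $\mathcal B_V$, so their coefficients differ by $a_0q_v+a_1s_v$ for some reals $a_0,a_1$. Thus $|G(q,s)-qf(s/q)|\le1/B$ on $V$, where

$$f(b)=a_0+a_1b+3^\ell\sum_{j<\ell}\alpha'_jT_j(b).$$

This $f$ is within $\ell3^\ell\le4^\ell$ of an affine function on $I$. By Lemma 4, $G$ is linear in $(q,s)$, so the functional is zero on $\mathcal B_V$.

Transference now gives, for each $x\in\mathcal B_V$, a vector $y\in\Lambda$ with $\|y-x\|\le|V|$. The first part of the norm yields $|y_v-x_v|\le R:=B|V|$. The second bounds each Chebyshev sum by $3^{-\ell}|V|\le2^{-\ell}$. □
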